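# Iterated Undersmoothing and Minimax Estimation of Doubly Robust Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robins, Li, Tchetgen Tchetgen and van der Vaart (2008, 2016) used higher order influence functions to estimate a class of doubly robust functionals at the minimax rate when the covariate density is unknown. We give a short and elementary proof of their rate theorem. It covers their whole class, every dimension and all Hölder exponents, and it loses no logarithmic factor. We estimate the two nuisance functions by repeating one residual correction on fresh blocks of data, and we analyze the resulting estimator through conditional means and variances alone. A small modification weakens the smoothness condition on the density. It also removes a logarithmic factor that those authors conjectured to be unavoidable on the boundary of their condition.

*Key phrases:* Minimax, Double Robustness, Sample Splitting, Undersmoothing, U-statistics.

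## 1 Introduction

Robins et al. (2008) showed that many functionals arising in causal inference and missing data problems can be estimated at the optimal rate, even when that rate is slower than the parametric one. Their complete argument is in the technical report Robins et al. (2016), which we call RLTV. Our aim is to reach the same conclusion by a much shorter route.

The expected conditional covariance serves as a prototype. We observe $N$ i.i.d. copies of $O=(Y,A,X)$, with $X\in[0,1]^d$, and wish to estimate $\psi=E\{\operatorname{cov}(Y,A\mid X)\}$. Let the regressions $b=E(Y\mid X)$ and $p=E(A\mid X)$ and the density $g$ of $X$ have Hölder exponents $\beta_b,\beta_p,\beta_g>0$. Put $\beta=(\beta_b+\beta_p)/2$.

The main theorem of RLTV (their Section 4, culminating in Section 4.1.2) has two parts. If $\beta/d>1/4$, there is a semiparametric efficient estimator. If $\beta/d\le 1/4$, there is an estimator with rate $N^{-4\beta/(d+4\beta)}$, provided that

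$$
\frac{\beta_g}{2\beta_g+d}>\frac{\max(\beta_b,\beta_p)}{d}\cdot\frac{d-4\beta}{d+4\beta}. \tag{1}
$$

RLTV take $\beta_p\ge\beta_b$ and express this condition through $\Delta=\beta_p/\beta_b-1$. The two forms agree because $(\Delta+1)/(\Delta+2)=\beta_p/(2\beta)$. Robins et al. (2009) give matching lower bounds for the expected conditional covariance and for the mean of a response missing at random.

The second part is the difficult one. RLTV compute the influence functions of all orders of a truncated parameter, cut their kernels into blocks, and discard the blocks of large variance. They then follow the cancellation of bias among U-statistics of consecutive orders. Robins et al. (2017) give a streamlined version of this argument, written for the missing data problem. Liu et al. (2017) obtain the first part with no smoothness of $g$, using U-statistics of growing order.

A simpler line of work begins with Newey and Robins (2018), who undersmooth the estimators of $b$ and $p$ and compute them from separate samples. McGrath and Mukherjee (2022) and McClean et al. (2024) carry this method to rates slower than $N^{-1/2}$ for the expected conditional covariance, when the density is known or sufficiently smooth. To our knowledge, no argument of this kind has reached condition (1).

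We follow the second line and add two steps.

1. We construct independent estimators of $b$ and $p$ that have the orders of bias and variance available when $g$ is known, even at resolutions far above the sample size.
2. We split their product into two terms. The term with moderate variance is averaged over fresh data. The term with small mean is integrated against an estimate of $g$.

The proof needs no higher order influence functions, inverse Gram matrices, Hoeffding decompositions or moments of products of kernels. It also needs no preliminary estimators of $b$ and $p$.

The ingredients have clear antecedents. The use of separate samples for $b$ and $p$ is due to Newey and Robins (2018). Our correction step is a preconditioned Richardson iteration, related to twicing (see Newey et al., 2004). When unrolled, it produces Neumann series like those in the kernels of RLTV. Cutting a product along a staircase under a hyperbola is the idea of Section 4.1.1 of RLTV, and its telescoped form is familiar from Smolyak (1963). Our contribution is to perform all the iteration within each nuisance estimator before multiplying. The staircase is then needed only once, and the triangle inequality suffices to bound the bias.

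A short additional argument replaces (1) by the weaker condition

$$
\beta_g>\max(\beta_b,\beta_p)\,\frac{d-4\beta}{d+4\beta}. \tag{2}
$$

For instance, when $\beta_b=\beta_p=d/8$, the requirement $\beta_g/d>1/22$ becomes $\beta_g/d>1/24$. We do not claim that (2) is necessary. Rough designs do slow estimation in related problems (Aronow and Lopatto, 2026; Hou and Li, 2026). The preprint arXiv:2612.45279 attributes such a result for the expected conditional covariance to Park (2026), a paper we have not seen.

Section 2 contains the one variance lemma that we need. Section 3 defines the functionals, states the theorem and constructs the estimators of $b$ and $p$. Section 4 proves the theorem, and Section 5 treats condition (2). Two standard facts are verified in the Appendix.

We add two comments on scope. First, we prove that the rates are attained under the conditions of RLTV, but by an estimator different from theirs. Second, we do not revisit their general calculus of influence functions, or their results on adaptation, testing and monotone missing data.

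Throughout, $\langle u,v\rangle=\int uv\,dx$ and $\|\cdot\|_2$ refer to Lebesgue measure on $[0,1]^d$. The symbol $\lesssim$ hides a factor that depends only on the constants of the model and on tuning constants determined by them. Inequalities between functions hold uniformly in $x$, and $N$ is taken sufficiently large.

## 2 Theory of Tame Random Functions

The Hölder ball $\mathcal H(\beta^*,C)$ consists of the functions on $[0,1]^d$ that are bounded by $C$ and whose partial derivatives of order $\lfloor\beta^*\rfloor$ exist and satisfy a Hölder condition with exponent $\beta^*-\lfloor\beta^*\rfloor$ and constant $C$.

Fix an integer $r\ge\max(\beta_b,\beta_p,\beta_g)$. For real $k\ge1$, divide the cube into $2^{jd}$ congruent subcubes, where $j$ is the largest integer with $2^{jd}\le k$. Let $V_k$ be the space of functions that are polynomials of degree at most $r$ on each subcube. These spaces increase with $k$. Let $\Pi_k$ be the orthogonal projection onto $V_k$, with kernel $K_k(x,y)$. As recalled in the Appendix,

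$$
\|K_k(x,\cdot)\|_2^2\lesssim k,\qquad \|\Pi_kh\|_\infty\lesssim\|h\|_\infty,\qquad \|\Pi_kh-h\|_\infty\lesssim k^{-\beta^*/d}, \tag{3}
$$

where the last bound is for $h\in\mathcal H(\beta^*,C)$ with $\beta^*\le r$.

Our random functions will be computed from blocks of $n$ observations. We write $Eu$ and $Eu^2$ for the functions $x\mapsto E\{u(x)\}$ and $x\mapsto E\{u(x)^2\}$. Both will always be bounded for each fixed $n$.

**Definition 1.** A random function $u$ is *tame* if
$$
\operatorname{var}\langle u,\phi\rangle\lesssim \|\phi\|_2^2/n\qquad\text{for every nonrandom }\phi\in L_2 .
$$

Nonrandom functions are tame. A sum of two tame functions is tame, whether or not they are independent. Tameness is preserved by $\Pi_k$, and by multiplication by a nonrandom function $h$ with $\|h\|_\infty\lesssim1$.

**Lemma 2.**

(i) If $u$ is tame and takes values in $V_k$, then $\operatorname{var}u(x)\lesssim k/n$.

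(ii) If $u$ and $v$ are independent and tame, then for every nonrandom $\phi\in L_2$,
$$
\operatorname{var}\langle uv,\phi\rangle\lesssim\frac1n\int (Eu^2+Ev^2)\,\phi^2 .
$$

**Proof.** For (i), write $u(x)=\langle u,K_k(x,\cdot)\rangle$ and use (3). For (ii), condition on $v$. The conditional variance of $\langle u,v\phi\rangle$ is $\lesssim n^{-1}\int v^2\phi^2$. The conditional mean is $\langle v,\phi\,Eu\rangle$, and its variance is $\lesssim n^{-1}\int(Eu)^2\phi^2$. Add the expectation of the first bound to the second. ∎

## 3 Inference for Doubly Robust Functionals

### 3.1 The functionals and the main theorem

The model $\Theta$ is any set of laws for $O$ that satisfy the following assumptions with given constants.

**Ai)** The observation $O$ includes a vector $X\in[0,1]^d$ with density $f$. There are known functions $H_1,\dots,H_4$ of $O$ and unknown functions $b,p$ such that
$$
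E\{H_1b(X)+H_3\mid X\}=E\{H_1p(X)+H_2\mid X\}=0. \tag{4}
$$
The functional is $\psi=E\{H(b,p)\}$, where
$$
H(b,p)=b(X)p(X)H_1+b(X)H_2+p(X)H_3+H_4 .
$$

**Aii)** The functions $b$, $p$ and $g(x)=E(H_1\mid X=x)f(x)$ lie in $\mathcal H(\beta_b,C_b)$, $\mathcal H(\beta_p,C_p)$ and $\mathcal H(\beta_g,C_g)$, with positive exponents. Moreover $g\ge\sigma_g>0$.

**Aiii)** $E(H_j^2\mid X=x)f(x)\le M$ for $j=1,2,3$, and $E(H_4^2)\le M$.

Assumption Aiii) makes explicit the moment bounds that RLTV leave implicit in their variance calculations. If $g\le-\sigma_g$, change the signs of all the $H_j$ and estimate $-\psi$.

**Remark.** RLTV define their class by requiring that $H(b,p)-\psi$ be an influence function, and that $b$ and $p$ can be varied in a dense set of directions. This implies (4). Indeed, along a submodel with $p_t=p+tc$, fixed $b$ and score $\ell$, the derivative of $\psi$ is $E\{H(b,p)\ell\}+E\{(H_1b+H_3)c\}$. The first term already equals this derivative, so the second vanishes for a dense set of $c$. The other identity follows by symmetry.

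For bounded nonrandom functions $u$ and $v$, expansion gives
$$
H(b+u,p+v)-H(b,p)=u\,(H_1p+H_2)+v\,(H_1b+H_3)+uv\,H_1, \tag{5}
$$
with all functions evaluated at $X$. By (4), the mean of (5) is $\langle uv,g\rangle$. This is the double robustness property.

**Example 1: Expected conditional covariance.** Take $(H_1,H_2,H_3,H_4)=(1,-A,-Y,AY)$. Then $b=E(Y\mid X)$, $p=E(A\mid X)$ and $g=f$.

**Example 2: A response missing at random.** Let $A$ indicate that $Y$ is observed, and take $(H_1,H_2,H_3,H_4)=(A,-1,-AY,0)$. Then $b=E(Y\mid A=1,X)$, $p=1/P(A=1\mid X)$ and $g=f/p$. The mean response is $-\psi$.

**Theorem 3.** Assume Ai)–Aiii), and let $\mathbb P_N$ be the average over all $N$ observations.

(a) If $\beta/d>1/4$, there is an estimator $\widehat\psi$ such that
$$
\sup_\Theta\ N\,E\big\{\widehat\psi-\mathbb P_NH(b,p)\big\}^2\to0 .
$$
Thus $\widehat\psi$ is asymptotically linear with influence function $H(b,p)-\psi$. It is semiparametric efficient when the model is locally nonparametric.

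(b) If $\beta/d\le1/4$ and (1) holds, there is an estimator $\widehat\psi$ such that
$$
\sup_\Theta\ E(\widehat\psi-\psi)^2\lesssim N^{-8\beta/(d+4\beta)} .
$$

### 3.2 The estimators $\widehat b_k$ and $\widehat p_k$: bias and variance

Write $s_b=\beta_b/d$, $s_p=\beta_p/d$, $s_g=\beta_g/d$ and $\bar s=\max(s_b,s_p)$.

We divide the data into a fixed number of blocks of size $n$. The first block is a training sample. It supplies an estimator $\widehat g$ with $\sigma_g\le\widehat g\le C_g$, whose error $\varepsilon=\|\widehat g-g\|_\infty$ satisfies
$$
P(\varepsilon>n^{-\eta})\lesssim n^{-2}\qquad\text{for each fixed }0<\eta<\frac{\beta_g}{2\beta_g+d}. \tag{6}
$$
The Appendix gives such an estimator. Fix $\eta$ in this range and an integer $m\ge\bar s/\eta$. Unless we say otherwise, means and variances are now conditional on the training sample. Thus $\widehat g$ and $\varepsilon$ are nonrandom, and $\varepsilon\le C_g$.

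Given a current estimate $u$ of $b$, we take a fresh block, with empirical average $\mathbb P_n$, and subtract a smoothed residual:
$$
(T_ku)(x)=u(x)-\mathbb P_n\left[K_k(x,X)\,\frac{H_1u(X)+H_3}{\widehat g(X)}\right]. \tag{7}
$$
The next lemma shows that this step multiplies the existing bias by a factor of order $\varepsilon$, up to an approximation error, and preserves tameness.

**Lemma 4.** Let $u$ be tame, with values in $V_{k\wedge n}$ and $\|Eu\|_\infty\lesssim1$, and independent of the block used in (7). Then $T_ku$ is tame, takes values in $V_k$, and satisfies
$$
\|E\,T_ku-b\|_\infty\lesssim k^{-s_b}+\varepsilon\,\|Eu-b\|_\infty .
$$

**Proof.** By (4), $E\{H_1u(X)+H_3\mid X=x,u\}f(x)=g(x)\{u(x)-b(x)\}$. Since $\Pi_ku=u$, it follows that
$$
E(T_ku\mid u)=\Pi_kb+\Pi_k\big[(1-g/\widehat g)(u-b)\big]. \tag{8}
$$
Take expectations, and use (3) and $\|1-g/\widehat g\|_\infty\le\varepsilon/\sigma_g$. This gives the bias bound.

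The right side of (8) is tame. To prove that $T_ku$ is tame, it therefore suffices to bound the expected conditional variance. Given $u$, the random part of $\langle T_ku,\phi\rangle$ is the sample mean of $-(\Pi_k\phi)(X)\{H_1u(X)+H_3\}/\widehat g(X)$. Lemma 2(i) gives $Eu^2\lesssim1$. Hence, by Aiii),
$$
E\operatorname{var}\big(\langle T_ku,\phi\rangle\mid u\big)\le\frac{2M}{n\sigma_g^2}\int(\Pi_k\phi)^2\,(Eu^2+1)\lesssim\frac{\|\phi\|_2^2}{n}. \qquad ∎
$$

Start from the zero function, and take $m$ steps at resolution $k\wedge n$ followed by one step at resolution $k$:
$$
\widehat b_k=T_k\,(T_{k\wedge n})^m\,0 .
$$
Each step has its own block, and the same $m+1$ blocks serve for every $k$. Define $\widehat p_k$ in the same way from $m+1$ other blocks, with $H_2$ in place of $H_3$. The family $\{\widehat b_k\}$ is then independent of the family $\{\widehat p_k\}$.

**Corollary 5.** For every $k\ge1$, the estimator $\widehat b_k$ is tame, and
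$$
\|E\widehat b_k\|_\infty\lesssim1,\qquad \operatorname{var}\widehat b_k(x)\lesssim k/n. \tag{9}
$$
If $\varepsilon\le n^{-\eta}$, then also
$$
\|E\widehat b_k-b\|_\infty\lesssim k^{-s_b}+\varepsilon\,n^{-s_b}. \tag{10}
$$
The same statements hold for $\widehat p_k$, with $p$ and $s_p$ in place of $b$ and $s_b$.

**Proof.** Apply Lemma 4 repeatedly. Since $m$ is fixed and $\varepsilon\le C_g$, all the iterates are tame and have bounded means. Lemma 2(i) then gives (9). After $m$ steps the bias is $\lesssim(k\wedge n)^{-s_b}+\varepsilon^m$. If $\varepsilon\le n^{-\eta}$, this is $\lesssim k^{-s_b}+n^{-s_b}$, and the last step gives (10). ∎

## 4 Rates of Convergence and Efficiency

So far we have used $2m+3$ blocks. Let $\mathcal F$ be the $\sigma$-field that they generate. One further block is used to estimate $\psi$.

### 4.1 Case 1: $\beta/d>1/4$

**Proof of Theorem 3(a).** Take $n=\lfloor N/\log N\rfloor$, $k=n/\log^2N$, and any $\eta$ allowed in (6). Put all of the remaining $N'=N-(2m+3)n$ observations in the last block, and define
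$$
\widehat\psi=\mathbb P_{N'}H(\widehat b_k,\widehat p_k).
$$
The difference $D=\widehat\psi-\mathbb P_{N'}H(b,p)$ is the sample mean of (5), with $u=\widehat b_k-b$ and $v=\widehat p_k-p$.

Suppose that $\varepsilon\le n^{-\eta}$. Corollary 5 gives
$$
\|Eu\|_\infty\lesssim k^{-s_b},\qquad \|Ev\|_\infty\lesssim k^{-s_p},\qquad Eu^2+Ev^2\lesssim(\log N)^{-2}.
$$
We have $E(D\mid\mathcal F)=\langle uv,g\rangle$. By independence, its mean is $\lesssim k^{-2\beta/d}$ in absolute value. By Lemma 2(ii), its variance is $\lesssim 1/(n\log^2N)$. Further, Aiii) gives
$$
E\operatorname{var}(D\mid\mathcal F)\lesssim \frac1{N'}\int(Eu^2+Ev^2+Eu^2\,Ev^2)\lesssim\frac1{N'\log^2N}.
$$
Since $4\beta/d>1$, these three bounds show that $ED^2=o(1/N)$.

If $\varepsilon>n^{-\eta}$, then (9) still gives $ED^2\lesssim1$. By (6), the unconditional second moment of $D$ is therefore $o(1/N)$. Finally, $\mathbb P_{N'}H(b,p)-\mathbb P_NH(b,p)$ has mean zero and variance $(1/N'-1/N)\operatorname{var}H(b,p)=o(1/N)$. All the bounds are uniform over $\Theta$. ∎

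### 4.2 Case 2: $\beta/d\le1/4$

Put $\tau=(d-4\beta)/(d+4\beta)\ge0$. Condition (1) allows us to choose $\eta$ and a positive integer $J$, neither depending on $N$, such that
$$
\bar s\,\tau\,(1+1/J)<\eta<\frac{\beta_g}{2\beta_g+d}. \tag{11}
$$
Take $n=\lfloor N/(2m+4)\rfloor$, and define
$$
k_i=n^{1+\tau i/J},\qquad b_i=\widehat b_{k_i},\qquad p_i=\widehat p_{k_i},\qquad i=0,\dots,J .
$$
The target rate $r_n=n^{-4\beta/(d+4\beta)}$ satisfies
$$
r_n=k_J^{-s_b-s_p},\qquad r_n^2=n^{\tau-1}.
$$

**Motivation.** The estimator $\mathbb P_nH(b_J,p_J)$ has bias of the desired order. Its only defect is the term $\mathbb P_n[H_1b_Jp_J]$, whose variance can be as large as $k_J^2/n^3$. Replacing this term by $\langle b_Jp_J,\widehat g\rangle$ would repair the variance, at the price of a bias of order $\varepsilon$. We therefore make the replacement only for a part of $b_Jp_J$ whose mean is already small.

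Write $b_Jp_J=S+R$, where
$$
S=b_0p_J+\sum_{i=1}^J(b_i-b_{i-1})\,p_{J-i},\qquad
R=\sum_{i=1}^J(b_i-b_{i-1})(p_J-p_{J-i}). \tag{12}
$$
With $\mathbb P_n$ the average over the last block, our estimator is
$$
\widehat\psi=\mathbb P_n\big[H_1S(X)+H_2\,b_J(X)+H_3\,p_J(X)+H_4\big]+\langle R,\widehat g\rangle. \tag{13}
$$

**Theorem 6.** Conditionally on the training sample, $\operatorname{var}\widehat\psi\lesssim r_n^2$ and $|E\widehat\psi-\psi|\lesssim1$. If $\varepsilon\le n^{-\eta}$, then $|E\widehat\psi-\psi|\lesssim r_n$.

**Proof.** Since $\widehat\psi=\mathbb P_nH(b_J,p_J)-\mathbb P_n[H_1R(X)]+\langle R,\widehat g\rangle$, identity (5) gives
$$
E(\widehat\psi\mid\mathcal F)-\psi=\big\langle(b_J-b)(p_J-p),\,g\big\rangle+\langle R,\widehat g-g\rangle. \tag{14}
$$

*Variance.* By (9), $Eb_i^2+Ep_i^2\lesssim k_i/n=n^{\tau i/J}$. The right side of (14) is a sum of $J+1$ terms $\langle uv,\phi\rangle$. In each of them $\phi$ is bounded and nonrandom, and $u,v$ are independent and tame with $Eu^2+Ev^2\lesssim n^\tau$. By Lemma 2(ii), the variance of (14) is $\lesssim n^{\tau-1}$.

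Every product $b_ip_j$ that occurs in $S$ has $i+j\le J$, so independence gives $ES^2\lesssim n^\tau$. By Aiii),
$$
E\operatorname{var}(\widehat\psi\mid\mathcal F)\lesssim\frac1n\int\big(ES^2+Eb_J^2+Ep_J^2+1\big)\lesssim n^{\tau-1}.
$$
Adding the two bounds gives $\operatorname{var}\widehat\psi\lesssim r_n^2$.

*Bias.* By independence, the mean of each product in (14) is the product of the means of its factors. These are bounded by (9), so the bias is always $\lesssim1$.

Now let $\varepsilon\le n^{-\eta}$. By (11), $\varepsilon n^{-s_b}\le k_J^{-s_b}$ and $\varepsilon n^{-s_p}\le k_J^{-s_p}$. Thus (10) becomes
$$
\|Eb_i-b\|_\infty\lesssim k_i^{-s_b},\qquad\|Ep_i-p\|_\infty\lesssim k_i^{-s_p},\qquad i=0,\dots,J .
$$
The triangle inequality, applied to (14) and to the differences in (12), yields
$$
|E\widehat\psi-\psi|\lesssim r_n+\varepsilon\sum_{i=1}^Jk_{i-1}^{-s_b}\,k_{J-i}^{-s_p}.
$$
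For each $i$,
$$
k_{i-1}^{-s_b}\,k_{J-i}^{-s_p}=r_n\,n^{\tau\{s_b(J-i+1)+s_p\,i\}/J}\le r_n\,n^{\bar s\tau(1+1/J)} .
$$
By (11), $\varepsilon\, n^{\bar s\tau(1+1/J)}\le1$. Hence the bias is $\lesssim r_n$. ∎

**Proof of Theorem 3(b).** Average over the training sample and use (6). The mean squared error is $\lesssim r_n^2+n^{-2}\lesssim N^{-8\beta/(d+4\beta)}$. ∎

**Remark.** Theorem 6 applies to any training sample estimator of $g$, truncated to $[\sigma_g,C_g]$. If it is rate optimal, as RLTV assume, then $\varepsilon\le n^{-\eta}$ with probability tending to one. We obtain conditional bias $O_p(r_n)$ and conditional variance $O(r_n^2)$, which are the orders in their theorem.

One can also make the estimator a U-statistic of fixed order. Expression (13) is affine in the empirical measure of each of the $2m+3$ blocks outside the training sample. Averaging over all permutations of the observations in these blocks gives a U-statistic of order $2m+3$, with the same mean and no larger variance.

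**Inference.** Let $\rho_N=\max(N^{-1/2},N^{-4\beta/(d+4\beta)})$. In both cases the mean squared error is at most $C\rho_N^2$, where $C$ can be computed from the constants of the model. By Markov's inequality, $\widehat\psi\pm(C/\alpha)^{1/2}\rho_N$ is an honest, conservative $1-\alpha$ confidence interval with width of order $\rho_N$. We do not prove asymptotic normality in Case 2. RLTV likewise refer to other work for it.

## 5 Rates at and below the Cut-Point

Equality in (1) with $\beta/d<1/4$ is the cut-point of RLTV. There they obtain the rate $N^{-4\beta/(d+4\beta)}\log N$, and at the end of their Section 4.1.1 they conjecture that it is minimax. The cut-point satisfies (2), because $\beta_g/d>\beta_g/(2\beta_g+d)$. The next theorem therefore shows that the logarithm is unnecessary.

The idea is to undersmooth $\widehat g$ and $1/\widehat g$ as well. If each is replaced by an independent tame function, only the bias of that function enters the bias of $\widehat\psi$.

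**Theorem 7.** Theorem 3(b) remains true when (1) is replaced by (2).

**Proof.** Condition (2) says that $s_g>\bar s\tau$. Choose $J$ with $\bar s\tau(1+1/J)<s_g$. Fix any $\eta$ allowed in (6), and take $m\ge\max(\bar s,s_g)/\eta$. Each copy of a random function introduced below uses its own fresh blocks. The number of blocks remains fixed, so we may take $n$ proportional to $N$.

Let $G=\mathbb P_n[K_n(\cdot,X)H_1]$. By Aiii), $G$ is tame. Its mean is $g_n=\Pi_ng$, so (3) and Lemma 2(i) give $\|g_n-g\|_\infty\lesssim n^{-s_g}$ and $EG^2\lesssim1$. With independent copies $G_1,\dots,G_{m-1}$ of $G$, put
$$
W=\frac1{\widehat g}\sum_{j=0}^{m-1}\ \prod_{l=1}^{j}\Big(1-\frac{G_l}{\widehat g}\Big).
$$
By Lemma 2(ii), a product of two independent tame functions with bounded second moments is again tame with bounded second moment. Thus $W$ is tame and $EW^2\lesssim1$. Summing the geometric series gives $1-g_nEW=(1-g_n/\widehat g)^m$. Hence, when $\varepsilon\le n^{-\eta}$,
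$$
\|1-g\,EW\|_\infty\lesssim(\varepsilon+n^{-s_g})^m+n^{-s_g}\lesssim n^{-s_g}.
$$

For $k\ge n$, replace $1/\widehat g$ by $W$ in the last step of the definition of $\widehat b_k$. The input to this step is $u=(T_n)^m0$. It is tame with $Eu^2\lesssim1$, and its bias is $\lesssim n^{-s_b}$ when $\varepsilon\le n^{-\eta}$. Equation (8) becomes
$$
E(\widehat b_k\mid u,W)=\Pi_kb+\Pi_k\big[(1-gW)(u-b)\big],
$$
which is tame by Lemma 2(ii). The expected conditional variance in Lemma 4 has $EW^2\lesssim1$ in place of $\sigma_g^{-2}$. So $\widehat b_k$ is still tame and satisfies (9). Since $u$ and $W$ are independent, (10) holds with the factor $n^{-s_g}$ in place of $\varepsilon$. Make the same change in $\widehat p_k$, using an independent copy of $W$.

Finally, replace $\widehat g$ in (13) by one more copy of $G$, and include all the new blocks in $\mathcal F$. Then (14) holds with last term $\langle R,G-g\rangle$, whose mean is $\langle ER,g_n-g\rangle$. The bias calculation in Theorem 6 now applies with the factor $n^{-s_g}$ in place of $\varepsilon$. By our choice of $J$, the bias is $\lesssim r_n$ when $\varepsilon\le n^{-\eta}$, and it is $\lesssim1$ always.

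The only new variance is that of $\langle R,G-g\rangle$. Condition on $G$. By Lemma 2(ii), the expected conditional variance is $\lesssim n^{\tau-1}E\|G-g\|_2^2\lesssim r_n^2$. The conditional mean $\langle ER,G-g\rangle$ has variance $\lesssim1/n$, because $G$ is tame and $ER$ is bounded. Averaging over the training sample with (6) completes the proof. ∎

## 6 Appendix

**Proof of (3).** Rescale an orthonormal basis of the polynomials of degree at most $r$ on $[0,1]^d$ to each subcube. This gives an orthonormal basis $\{\varphi_j\}$ of $V_k$ with $\lesssim k$ elements, each satisfying $\|\varphi_j\|_\infty\lesssim\sqrt k$. Only a bounded number of them are nonzero at any point.

Hence $|K_k(x,y)|\lesssim k$, and $K_k(x,\cdot)$ vanishes outside one subcube, of volume $\lesssim1/k$. The first two bounds follow. For $h\in\mathcal H(\beta^*,C)$, Taylor expansion on each subcube gives $q\in V_k$ with $\|h-q\|_\infty\lesssim k^{-\beta^*/d}$. The third bound follows from $\Pi_kh-h=\Pi_k(h-q)-(h-q)$. ∎

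**Proof of (6).** We use the median of means, which goes back to Nemirovsky and Yudin (1983). Take $k=n^{1/(2s_g+1)}$ and the basis above. Let $L$ be the smallest odd integer exceeding $24\log n$, and divide the training sample into $L$ groups of size $\lfloor n/L\rfloor$.

Each group mean of $H_1\varphi_j(X)$ is unbiased for $\langle g,\varphi_j\rangle$, with variance at most $w^2=M/\lfloor n/L\rfloor$. By Chebyshev's inequality, its error exceeds $2w$ with probability at most $1/4$. Let $\widehat c_j$ be the median of the $L$ group means. By Hoeffding's inequality, the error of $\widehat c_j$ exceeds $2w$ with probability at most $e^{-L/8}\le n^{-3}$.

By a union bound, outside an event of probability $\lesssim n^{-2}$,
$$
\Big\|\sum_j\widehat c_j\varphi_j-g\Big\|_\infty\lesssim w\sqrt k+k^{-s_g}\lesssim\sqrt{\log n}\;n^{-\beta_g/(2\beta_g+d)} .
$$
For large $n$ this error is at most $n^{-\eta}$. Let $\widehat g$ be $\sum_j\widehat c_j\varphi_j$ truncated to $[\sigma_g,C_g]$. Truncation does not increase the error. ∎
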